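# Computation and Certification of Restless Bandit Indices in Models of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large restless bandit models usually have a narrow transition structure, yet the general algorithms for their Whittle or marginal productivity index take at least quadratic time, even on birth–death chains. This paper considers $n$-state semi-Markov bandits given with a tree decomposition whose bags have at most $\tau$ states, and counts arithmetic operations. It presents three results. (i) If a discounted bandit is known to be indexable, all its indices can be computed within $\varepsilon$ in $n\tau^2$ expected operations, times a factor polylogarithmic in $n$, $1/\varepsilon$, the horizon, the index range and the inverse of a sign margin. (ii) A deterministic parametric simplex algorithm decides whether any given bandit is indexable and, if so, returns the exact indices. It performs $O(n\tau^2\log^2 n\log 2\Gamma)$ operations on strongly indexable bandits, which include all PCL-indexable ones, where $\Gamma$ is a range-to-gap ratio. (iii) Under the Orthogonal Vectors Hypothesis, indexability of general bandits cannot be tested in time $n^{2-\delta}\tau^{O(1)}$, for any $\delta>0$ and any fixed rational discount factor above $1/2$. Under the $k$-Cycle Hypothesis, sparsity cannot replace small treewidth in (i), even for the Gittins index.

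*Key words:* restless bandits; indexability; Whittle index; marginal productivity index; parametric simplex; treewidth; fine-grained complexity

## 1. Introduction

The index of Whittle (1988) extends that of Gittins (1979) to projects that keep evolving while rested. It is a special case of the *marginal productivity index* (MPI) of Niño-Mora (2002), which allows general work measures. To use such an index one must establish that it exists, a property called *indexability*, and then compute it in every state.

Niño-Mora (2007, 2020) addressed both tasks with the parametric simplex method. After initialization, $n^3+O(n^2)$ operations test an $n$-state bandit and compute its MPI. The count drops to $(2/3)n^3+O(n^2)$ when suitable sufficient conditions are known to hold, such as the *PCL-indexability* conditions based on partial conservation laws (Niño-Mora 2001). Akbarzadeh and Mahajan (2022) gave another cubic algorithm. Gast, Gaujal and Khun (2023) reached $O(n^{2.5286})$ using fast matrix multiplication.

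These algorithms work with dense matrices. Queueing, inventory and maintenance models, by contrast, are often banded or quasi-birth–death chains, possibly with a few reset states. Such models have small treewidth. Index formulas are available when the order of the states is known in advance (see Ayesta, Gupta and Verloop 2021), but small treewidth guarantees neither a known order nor indexability. Gast et al. (2023) found that about 1.8% of their random 50-state tridiagonal bandits were indexable.

With bags of size $\tau$, one policy can be evaluated in $O(n\tau^2)$ operations (Asadi et al. 2020), and one linear program can be solved almost as fast (Dong, Lee and Ye 2021). Using either result once per state still takes quadratic time. To our knowledge, no subquadratic general algorithm was known even for birth–death bandits. The obstacle is that each of the $n$ pivots can change all $n$ reduced costs.

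This paper makes the following contributions, for bandits given with a tree decomposition.

(i) *Computation.* For every discounted bandit known to be indexable, all indices can be computed within $\varepsilon$ in $n\tau^2\operatorname{polylog}(nBH/(\varepsilon\mu))$ expected operations (Theorem 5.3). Here $H$ is the horizon and $B$ bounds the indices. The margin $\mu$ measures how clearly one action is preferred at wages away from a state's index. No separation between the indices of different states is needed.

(ii) *Certification.* The *Lazy-Pivoting Indexability* (LPI) algorithm decides indexability of any bandit and computes the exact MPI when it exists. Suppose that the advantage of working decreases strictly with the wage in every state, as it does under PCL-indexability. Then the algorithm performs $O(n\tau^2\log^2n\log2\Gamma)$ operations, where $\Gamma$ is a range-to-gap ratio (Theorem 4.3). It need not be told that this property holds, and it needs no family of candidate policies.

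(iii) *Lower bounds.* Under the Orthogonal Vectors Hypothesis, testing indexability of general bandits takes essentially quadratic time already at treewidth $O(\log n)$ (Theorem 6.1). Under the $k$-Cycle Hypothesis, so does computing the Gittins indices of a general sparse chain to inverse-polynomial accuracy (Theorem 6.2).

Prior knowledge of indexability saves a constant factor in the cubic algorithms. By (i) and (iii), at small treewidth it can save a factor of nearly $n$, if the first hypothesis holds.

The upper bounds count operations on real numbers, and we make no claim about floating-point behavior. They are near-linear when $\tau$ and the logarithms of the numerical parameters are polylogarithmic in $n$. Those parameters can be exponentially large. For example, $\Gamma$ is when the index values accumulate geometrically, although accumulation alone does not affect (i).

The algorithms draw on several earlier ideas. The tableau is a form of nested dissection (George 1973). Following a moving point by certificates comes from kinetic data structures (Basch, Guibas and Hershberger 1999). Refreshing a slack only after a sizable relative change goes back to Karmarkar (1984), and Dong et al. (2021) detect such changes along the central path with randomized sketches on a tree. We instead follow the exact simplex path deterministically, and charge the work to the variation of the reduced costs. Result (i) combines the solver of Dong et al. with the elimination of uncontrollable states in Niño-Mora (2007, Sec. 2.5). Elimination plays the role that contraction plays for parametric flows in Gallo, Grigoriadis and Tarjan (1989).

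Section 2 sets up the model, and Section 3 constructs a hierarchical tableau. Sections 4 and 5 develop the two algorithms. Section 6 proves the lower bounds. Section 7 carries the LPI algorithm over to the average criterion.

## 2. Indexation for Bandits of Small Treewidth

### 2.1 The Discrete-Stage Model

We use the discrete-stage formulation of a discounted semi-Markov bandit. The state space $N$ has $n\ge2$ elements. Action $a\in\{0,1\}$ (passive or active) in state $i$ earns reward $r_i^a$, expends work $q_i^a$, and has discounted transition weights $\phi_{ij}^a\ge0$, with $\sum_j\phi_{ij}^a\le\beta<1$. We write $H\triangleq1/(1-\beta)$ and choose units so that $|r_i^a|,|q_i^a|\le1$. Whittle's discrete-time model has $\phi^a_{ij}=\beta p^a_{ij}$ and $q_i^a=a$.

If work is paid at wage $\nu$, the optimal values are the unique solution of

$$\vartheta_i(\nu)=\max_{a\in\{0,1\}}\Big\{r_i^a-\nu q_i^a+\sum_j\phi_{ij}^a\vartheta_j(\nu)\Big\},\qquad i\in N. \tag{1}$$

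The *advantage* $\Delta_i(\nu)$ is the expression in braces for $a=1$ minus that for $a=0$. It is continuous and piecewise affine, with finitely many pieces.

Let $f^S$ and $g^S$ be the total discounted reward and work vectors of the policy with active set $S$. Its *marginal reward* and *marginal work* measures are

$$d_i^S\triangleq r_i^1-r_i^0+\sum_j(\phi^1_{ij}-\phi^0_{ij})f_j^S,\qquad w_i^S\triangleq q_i^1-q_i^0+\sum_j(\phi^1_{ij}-\phi^0_{ij})g_j^S .$$

Put $\Delta_i^S(\nu)\triangleq d_i^S-\nu w_i^S$. We use the following standard facts (Puterman 1994). The set $S$ is optimal at $\nu$, from all initial states, iff

$$\Delta_i^S(\nu)\ge0\ \text{ for } i\in S,\qquad \Delta_i^S(\nu)\le0\ \text{ for } i\notin S. \tag{2}$$

This holds iff $\Delta(\nu)$ satisfies the same inequalities, and then $\Delta^S(\nu)=\Delta(\nu)$.

### 2.2 Indexability

**Definition 2.1** The bandit is *indexable*, with MPI $(\nu_i^*)_{i\in N}$, if $\Delta_i(\nu)$ has the sign of $\nu_i^*-\nu$ for all $i$ and $\nu$. It is *strongly indexable* if every $\Delta_i$ is strictly decreasing.

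Each state thus has a unique indifference wage, as in Gast et al. (2023). The second term is from Nakhleh et al. (2021). A strongly indexable bandit is indexable, because its advantages have finitely many affine pieces.

A PCL-indexable bandit has a family $\mathscr F$ that contains an optimal active set for every wage, and satisfies $w_i^S>0$ for all $i\in N$ and $S\in\mathscr F$. Every slope of $\Delta_i$ then equals $-w_i^S$ for some $S\in\mathscr F$. Hence PCL-indexable bandits are strongly indexable.

The following condition governs extreme wages:

$$\big(w_i^\emptyset>0\ \text{ or }\ w_i^\emptyset=0>d_i^\emptyset\big)\quad\text{and}\quad\big(w_i^N>0\ \text{ or }\ w_i^N=0<d_i^N\big),\qquad i\in N. \tag{3}$$

**Lemma 2.2** *An indexable bandit satisfies* (3). *If* (3) *holds, then*

$$\nu^+\triangleq\max_{i:\,w_i^\emptyset>0}d_i^\emptyset/w_i^\emptyset\qquad\text{and}\qquad \nu^-\triangleq\min_{i:\,w_i^N>0}d_i^N/w_i^N$$

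*are finite, with $\nu^-\le\nu^+$. All advantages are negative above $\nu^+$ and positive below $\nu^-$.*

*Proof.* For an indexable bandit, $\Delta^\emptyset=\Delta<0$ at all large wages and $\Delta^N=\Delta>0$ at all sufficiently negative wages. This gives (3). Conversely, (3) gives $\Delta^\emptyset<0$ on $(\nu^+,\infty)$ and $\Delta^N>0$ on $(-\infty,\nu^-)$, where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. By (2), these are the true advantages. The two intervals are therefore disjoint. □

### 2.3 Tree Decompositions

The *transition graph* joins two states if some action can move one to the other. A *tree decomposition* is a tree whose nodes $b$ carry *bags* $X_b\subseteq N$. Each edge of the graph must lie in a bag, and the bags containing any given state must form a nonempty subtree. The *width* is the largest bag size minus one.

Bandwidth $k$ gives width at most $k$. A quasi-birth–death model with $k$ phases has width less than $2k$. A state with arbitrary incoming and outgoing transitions adds at most one to the width.

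A decomposition of width $k$ can be converted into a binary one of width at most $3k+2$ and logarithmic depth (Bodlaender and Hagerup 1998). We therefore make the following standing assumption.

**Assumption 2.3** The bandit is given with a rooted binary tree decomposition having $O(n)$ bags, each of size at most $\tau$, arranged in $D=O(\log n)$ levels.

Let $\partial b$ be the intersection of $X_b$ with its parent's bag, with $\partial b=\emptyset$ at the root. Put $E_b\triangleq X_b\setminus\partial b$. The sets $E_b$ partition $N$. Let $N_b$ be their union over the subtree rooted at $b$. Then

$$\text{every neighbor of a state in }N_b\text{ lies in }N_b\cup\partial b. \tag{4}$$

An *operation* is an arithmetic operation, comparison or square root on real numbers.

## 3. A Hierarchical Simplex Tableau

By (4), the rest of the bandit influences $N_b$ only through the values on $\partial b$. This lets us measure the change in all advantages on $N_b$ without listing them.

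Fix an active set $S$ and positive *scales* $\sigma_i$, $i\in N$. Given $z=(u,\nu,c)\in\mathbb R^{\partial b}\times\mathbb R^2$, let $v$ equal $u$ on $\partial b$ and solve

$$v_i=Q_i^{a_i}\quad(i\in N_b),\qquad\text{where }\ Q_i^a\triangleq c\,r_i^a-\nu q_i^a+\sum_j\phi_{ij}^av_j,\quad a_i\triangleq1_{\{i\in S\}}. \tag{5}$$

This system is nonsingular because $\beta<1$. Define linear maps by

$$T_bz\triangleq(v_{X_b},\nu,c),\qquad R_bz\triangleq\Big(\sum_{j\in N_b}\phi^a_{ij}v_j\Big)_{i\in\partial b,\ a\in\{0,1\}},\qquad L_bz\triangleq(Q_i^1-Q_i^0)_{i\in N_b},$$

and put $G_b\triangleq L_b^{\mathsf T}\operatorname{diag}(\sigma_i^{-2})L_b$. These matrices depend only on the actions and scales in $N_b$. The *tableau* stores $T_b$, $R_b$, $G_b$ and the rows of $L_b$ indexed by $E_b$. Each stored matrix has $O(\tau)$ rows and columns.

Write $z_b(\nu)\triangleq(\vartheta_{\partial b}(\nu),\nu,1)$. If the actions on $N_b$ are optimal at $\nu$, then $L_bz_b(\nu)=(\Delta_i(\nu))_{i\in N_b}$. If they are optimal at both $s$ and $t$, it follows that

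$$\sum_{i\in N_b}\frac{(\Delta_i(s)-\Delta_i(t))^2}{\sigma_i^2}=\big(z_b(s)-z_b(t)\big)^{\mathsf T}G_b\big(z_b(s)-z_b(t)\big). \tag{6}$$

At the root, $L_b(\nu,c)=c\,d^S-\nu w^S$. Hence $\sum_i(w_i^S/\sigma_i)^2$ is an entry of the root's matrix $G_b$.

**Lemma 3.1**

(a) *Building the tableau and computing all $d_i^S$ and $w_i^S$ takes $O(n\tau^2)$ operations.*

(b) *One pair $(d_i^S,w_i^S)$ can be read from the tableau in $O(D\tau^2)$ operations.*

(c) *After a change of one action or one scale, the tableau can be updated in $O(D\tau^2)$ operations.*

*Proof.* (a) Work upward. Each child $b'$ of $b$ has $\partial b'\subseteq X_b$, so its argument is a subvector of $y=(v_{X_b},\nu,c)$. Using the children's matrices and the transition weights within $X_b$, assemble the following functions of $y$:

- the linear forms $Q_i^a$, for $i\in E_b$;
- the sums that define $R_b$;
- the quadratic form $\sum_{i\in N_b}(Q_i^1-Q_i^0)^2/\sigma_i^2$.

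Solve the equations $v_i=Q_i^{a_i}$, $i\in E_b$, to obtain $T_b$. Their matrix is a Schur complement of that in (5), so it is nonsingular. Keep its inverse and the assembled forms. Substituting $y=T_bz$ gives the other stored matrices.

All but $|E_b|$ rows of $T_b$ are coordinate vectors. The cost at $b$ is therefore $O((|E_b|+1)\tau^2)$, which sums to $O(n\tau^2)$. The marginal measures are obtained by passing the root vectors $(0,1)$ and $(1,0)$ down through the maps $T_b$.

(b) Pass the two vectors down only to the node $b$ with $i\in E_b$.

(c) A change at state $i$ affects only the nodes with $i\in N_b$, which form a path to the root. A change of scale alters each of their matrices $G_b$ by a matrix of rank at most one. A change of action replaces one equation of (5). It therefore alters the solution map $z\mapsto v$, and hence $R_b$ and $L_b$, by rank at most one, and $G_b$ by rank at most two.

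Proceed upward along the path. The construction at a node consists of a bounded number of matrix sums and products, and one inversion. Given changes of bounded rank in factored form, it can be updated in $O(\tau^2)$ operations, using the Sherman–Morrison–Woodbury formula for the inverse. The resulting changes in $R_b$ and $G_b$ have rank at most two. Factor them afresh by at most two steps of Gaussian elimination, in $O(\tau^2)$ operations, and pass them to the parent. □

## 4. Simplex-Based Certification of Indexability

### 4.1 The LPI Algorithm

The algorithm first checks (3), and reports nonindexability if it fails. Otherwise it lowers the wage from $\nu^+$, activating states as their advantages reach zero. Only states whose advantage is close to zero are followed individually. The rest are monitored in groups through (6).

Attach each state $i\in E_b$ to the tree as an additional child of $b$, and call nodes and states *items*. Items have depth at most $D$. For a state $i$ put $N_i\triangleq\{i\}$, and for any item $x$ define

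$$\operatorname{dist}_x(s,t)\triangleq\Big(\sum_{i\in N_x}\frac{(\Delta_i(s)-\Delta_i(t))^2}{\sigma_i^2}\Big)^{1/2},\qquad \theta\triangleq\frac1{4(D+1)}.$$

A *run* of the algorithm uses a tolerance $\eta>0$ and maintains the following data.

- Each item $x$ has a *stamp* $t_x$, the wage at which it was last inspected. A node $b$ stores $z_b(t_b)$, and a state $i$ stores $\Delta_i(t_i)$.
- The scales are $\sigma_i=|\Delta_i(t_i)|+\eta$.
- A state is *critical* if $|\Delta_i(t_i)|\le\eta$. Its *key* is the zero of $\Delta_i^S$ if there is one strictly below the current wage, and $-\infty$ otherwise. The keys of critical states are kept in a heap.

To *open* a node $b$ at wage $t'$, given $z_b(t')$ and a set $Z$ of states, compute $z_{b'}(t')$ for its child nodes and $\Delta_i(t')$ for $i\in E_b$. Then recursively open each child item $x$ for which

$$N_x\cap Z\ne\emptyset\qquad\text{or}\qquad \operatorname{dist}_x(t',t_x)>\theta. \tag{7}$$

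Opening a state just marks it. The first test in (7) is prepared by flagging the ancestors of $Z$, and the second uses (6). Apart from recursive calls, opening a node takes $O(\tau^2)$ operations.

**Table 1: One Run of the LPI Algorithm.**

> **Start.** Set $t:=\nu^+$, $S:=\emptyset$ and $Z:=\{i:\Delta_i^\emptyset(t)=0\}$. Stamp every item with $t$ and build the tableau. Go to Pivot.
>
> **Advance.** Set $h:=\theta\big(\sum_i(w_i^S/\sigma_i)^2\big)^{-1/2}$. Let $t'$ be the maximum of $t-h$ and all keys. Let $Z$ be the set of critical states with key $t'$.
>
> **Refresh.** Open the root at $t'$. Then set $t:=t'$ and stamp every opened item with $t$. For the opened states, update the scales, the tableau and the heap.
>
> **Pivot.** If $Z\neq\emptyset$:
> 1. If $Z\cap S\ne\emptyset$, return "nonindexable".
> 2. If some critical state is outside $Z$, abandon the run.
> 3. Set $S:=S\cup Z$ and update the tableau. For $i\in Z$, set $\nu_i^*:=t$ and set the key to $-\infty$.
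> 4. If $w_i^S\le0$ for some $i\in Z$, return "nonindexable".
> 5. If $S=N$, return "indexable" and $(\nu_i^*)$.
>
> Go to Advance.

Let $\bar\Delta$ be the largest of the numbers $|\Delta_i(\nu^\pm)|$, or 1 if they all vanish. The LPI algorithm performs runs with $\eta=\bar\Delta\,2^{-2^s}$, for $s=0,1,\dots$, until one returns an answer.

### 4.2 Correctness

A *round* consists of Advance, Refresh and Pivot. The initial Start and Pivot count as round zero.

**Lemma 4.1** *Every answer returned by a run is correct. Moreover, the following hold whenever Advance begins.*

(a) *For some $t_0<t$ and all $\nu>t_0$, the advantage $\Delta_i(\nu)$ has the sign of $\nu_i^*-\nu$ if $i\in S$, and is negative if $i\notin S$.*

(b) *Every item $x$ with parent $p$ satisfies $\operatorname{dist}_x(t_p,t_x)\le\theta$. The actions and scales on $N_x$ have not changed since the round in which $x$ was last stamped.*

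(c) *The step $h$ is finite, and*

$$|\Delta_i^S(\nu)-\Delta_i(t_i)|\le\sigma_i/4,\qquad i\in N,\quad \nu\in[t-h,t]. \tag{8}$$

(d) *The set $S$ is optimal on $[t',t]$, and no advantage vanishes in $(t',t)$. Also $t'\ge\nu^-$ and $Z=\{i:\Delta_i(t')=0\}$.*

*Proof.* We argue by induction on rounds, first deriving (c) and (d) from (a) and (b).

By (a), $S$ is optimal at $t$ and just below it. If $w^S$ were zero, $S$ would be optimal at every wage. Since $S\ne N$, this contradicts Lemma 2.2. Thus $h$ is finite, and $h|w_i^S|\le\theta\sigma_i$ for every $i$.

The root has stamp $t$. Applying (b) along the path from the root to state $i$ gives $|\Delta_i(t)-\Delta_i(t_i)|\le D\theta\sigma_i$. Adding the two bounds proves (8).

A noncritical state has $\sigma_i<2|\Delta_i(t_i)|$, so by (8) its function $\Delta_i^S$ has no zero in $[t-h,t]$. For a critical state, $\Delta_i^S$ has no zero in $(t',t)$ by the choice of $t'$, and it vanishes at $t'$ exactly when $i\in Z$. The strict signs that hold just below $t$ therefore persist throughout $(t',t)$. Now (2) and Lemma 2.2 give (d).

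Next consider (b), which holds trivially in round zero. The actions on $N_x$ are optimal both at $t_x$ and at $t'$, so (6) evaluates the tests (7) correctly. Actions and scales change only at opened states, all of whose ancestors are opened. There are three cases:

- If $x$ is opened, then $t_x=t_p$ afterward.
- If $p$ is opened and $x$ is not, the failure of (7) gives the required inequality, and nothing in $N_x$ changes.
- If $p$ is not opened, none of the relevant data change.

Thus (b) is preserved.

Finally consider Pivot, writing $t$ for the new wage. The sign statements in (a) hold on $(t,\infty)$, and $Z$ is exactly the set of states with zero advantage at $t$. This follows from (d), or from Lemma 2.2 in round zero. If $Z=\emptyset$, continuity preserves (a). If $Z\cap S\ne\emptyset$, some advantage has two distinct zeros, so the bandit is not indexable.

Otherwise $S'=S\cup Z$ is optimal at $t$. Hence $\Delta^{S'}(t)=\Delta(t)$, and

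$$\Delta_i^{S'}(\nu)=(t-\nu)\,w_i^{S'},\qquad i\in Z.$$

If the bandit is indexable, the states of $Z$ have index $t$. Then $S'$ is optimal just below $t$, with positive advantages on $Z$, which forces $w_i^{S'}>0$ on $Z$. So step 4 rejects only nonindexable bandits.

Conversely, if $w_i^{S'}>0$ on $Z$, then $S'$ satisfies (2) strictly just below $t$, and (a) is preserved. If also $S'=N$, then $w^N\ge0$ by (3), so all advantages stay positive below $t$. The bandit is then indexable with the recorded indices. □

### 4.3 Operation Count

The work of a run is governed by the total relative variation of the advantages,

$$\Lambda(\eta)\triangleq\sum_{i\in N}\int_{\nu^-}^{\nu^+}\frac{|\Delta_i'(\nu)|}{|\Delta_i(\nu)|+\eta}\,d\nu .$$

**Proposition 4.2** *A run with tolerance $\eta$ performs $O\big(\tau^2n\log n+\tau^2\Lambda(\eta)\log^2n\big)$ operations.*

*Proof.* Call an opening of $x$ at $t'$ a *drift opening* if $\operatorname{dist}_x(t',t_x)\ge\theta$, with the old stamp and scales. If $t'=t-h$, the opening of the root is a drift opening. If $t'>t-h$, then $Z\ne\emptyset$. Hence every opening is either a drift opening or lies on the path from the root to a state of $Z$. The sets $Z$ of a run are disjoint, except possibly the last, so their total size is at most $2n$.

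Consider a drift opening of $x$ and a state $i\in N_x$. The stamp $t_i$ has not changed while the wage moved from $t_x$ to $t'$. Applying (8) in each intervening round gives $|\Delta_i(\nu)|+\eta\le5\sigma_i/4$ on $[t',t_x]$. Since the Euclidean norm is at most the $\ell_1$ norm,

$$\theta\le\sum_{i\in N_x}\frac{|\Delta_i(t')-\Delta_i(t_x)|}{\sigma_i}\le\frac54\sum_{i\in N_x}\int_{t'}^{t_x}\frac{|\Delta_i'(\nu)|}{|\Delta_i(\nu)|+\eta}\,d\nu. \tag{9}$$

For a fixed item, the intervals in (9) have disjoint interiors and lie in $[\nu^-,\nu^+]$. Nodes on the same level have disjoint sets $N_b$. Each level therefore has at most $5\Lambda(\eta)/(4\theta)=5(D+1)\Lambda(\eta)$ drift openings of nodes. The same bound holds for the drift openings of all states together.

There are thus $O(D^2\Lambda(\eta)+Dn)$ openings of nodes, at $O(\tau^2)$ operations each. There are $O(D\Lambda(\eta)+n)$ openings of states. By Lemma 3.1, each of these costs $O(D\tau^2+\log n)$ operations, including its heap update and any pivot on that state. Step 2 of Pivot only compares two cardinalities, since every state of $Z$ is critical. Initialization costs $O(n\tau^2+n\log n)$. □

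For a strongly indexable bandit, define

$$\gamma\triangleq\min\big\{|\Delta_i(\nu_j^*)|:\nu_i^*\ne\nu_j^*\big\},\qquad\Gamma\triangleq\bar\Delta/\gamma\ \ge 1,$$

with $\Gamma\triangleq1$ if all indices coincide. If the absolute slopes of the advantages lie in $[w_{\min},w_{\max}]$, then $\Gamma$ is at most $w_{\max}/w_{\min}$ times the ratio of the index range to the least gap between distinct indices.

**Theorem 4.3** *Under Assumption 2.3, the following hold.*

(a) *For every bandit, the LPI algorithm terminates and decides indexability. If the bandit is indexable, it returns the exact MPI.*

(b) *On a strongly indexable bandit, and in particular on a PCL-indexable one, it performs $O(n\tau^2\log^2n\,\log2\Gamma)$ operations.*

*Proof.* (a) Each run is finite by Proposition 4.2, and any answer is correct by Lemma 4.1. By Lemma 4.1(d), the wages with $Z\ne\emptyset$ are the successive zeros of the advantages, taken in decreasing order. A run visits at most $n+1$ of them, so they come from a finite list that does not depend on $\eta$. By (8), a critical state has advantage at most $3\eta/2$ in absolute value. A run is therefore not abandoned once $3\eta/2$ is smaller than every nonzero absolute advantage at the listed wages.

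(b) If all indices coincide, the first run ends in round zero. Otherwise, monotonicity gives

$$\Lambda(\eta)\le n\int_{-\bar\Delta}^{\bar\Delta}\frac{dy}{|y|+\eta}=2n\ln(1+\bar\Delta/\eta).$$

Run $s$ thus costs $O(2^sn\tau^2\log^2n)$. It is not abandoned if $2^{2^s}>3\Gamma/2$. The costs form a geometric series whose last term has $2^s=O(\log2\Gamma)$. □

## 5. Exploiting Prior Knowledge of Indexability

The advantages of an indexable bandit may oscillate without changing sign, and this can make $\Lambda(\eta)$ large. If indexability is known beforehand, the oscillations need not be followed. The sign of a state's advantage at one wage fixes its optimal action on a half-line, and there the state can be eliminated.

### 5.1 Solving One Wage Problem

We use the following result (Dong et al. 2021, Th. 1.1). Consider

$$\min\{c^{\mathsf T}x: Ax=b,\ l\le x\le u\},$$

where $A$ has full row rank and $n_0$ columns. Join two rows whenever some column is nonzero in both, and suppose a tree decomposition of width $k$ is given for this graph. Suppose also that some feasible point satisfies $l+r\le x\le u-r$, with $r>0$. Then, for $0<\xi\le1/2$, a feasible point within $\xi\|c\|_2\|u-l\|_2$ of the optimal objective value can be found in expected time $\widetilde O\big(n_0k^2\log(\|u-l\|_2/(\xi r))\big)$.

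**Lemma 5.1** *Consider a wage problem with one or two actions per state, row sums at most $\beta$, and net rewards bounded in absolute value by $C\ge1$. Suppose it has a binary tree decomposition with $m$ bags of size at most $k$, in at most $D$ levels. For $0<\delta\le1/2$, a vector $\widetilde\vartheta$ with $\vartheta-\delta\le\widetilde\vartheta\le\vartheta$ can be found in $mk^3\operatorname{polylog}(mkDHC/\delta)$ expected operations.*

*Proof.* A state and all its successors need not lie in one bag, so we first split the transitions. For a nonroot node $b$, a state $i\in\partial b$ and an action $a$, let $\pi(i,a,b)\triangleq\sum_{j\in N_b}\phi^a_{ij}$. If this is positive, create an auxiliary state $(i,a,b)$ with one action and zero reward. Reroute the transitions as follows, with $b'$ ranging over the children of $b$.

- From $i\in E_b$, action $a$ leads to $j\in X_b$ with weight $\phi_{ij}^a$, and to $(i,a,b')$ with weight $\pi(i,a,b')$.
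- State $(i,a,b)$ leads to $j\in E_b$ with weight $\phi_{ij}^a/\pi(i,a,b)$, and to $(i,a,b')$ with weight $\pi(i,a,b')/\pi(i,a,b)$.

The values of the original states are unchanged. Put $(i,a,b)$ in the bags of $b$ and of its parent. There are now $n'=O(mk)$ states and the bags have size $O(k)$. Every state lies in one bag together with all its successors. At most $D$ auxiliary states are visited in a row, so the expected discounted number of steps from any state is at most $2(D+1)H$.

Maximize the net reward over the occupancy polytope

$$\sum_ax_j^a-\sum_{i,a}\phi_{ij}^ax_i^a=1\quad\text{for all }j,\qquad x\ge0,$$

where $\phi$ now denotes the new weights. The columns of any deterministic policy form a nonsingular matrix, and every column is supported in a bag.

A feasible $x$ is the occupancy measure, summed over initial states, of the policy that picks $a$ in $i$ with probability proportional to $x_i^a$. Hence $x\le U\triangleq2n'(D+1)H$, and we may add the redundant bounds $x\le U+1$. The policy that picks available actions uniformly has $x\ge1/2$. The cited theorem therefore applies with $r=1/2$, and gives a feasible point with objective error at most $\delta$ in the stated time.

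The value vector $\widetilde\vartheta$ of the corresponding policy satisfies $\widetilde\vartheta\le\vartheta$ and $\sum_i(\vartheta_i-\widetilde\vartheta_i)\le\delta$. It is computed by elimination along the tree in $O(mk^3)$ operations. □

### 5.2 Eliminating States with Fixed Actions

Suppose the actions are fixed outside a nonempty set $K$ of *free* states. Eliminating every other state could create a dense bandit, so we retain some separators as well.

Call a node $b$ *heavy* if $|N_b\cap K|>\tau$, and *light* otherwise. Define

$$W(K)\triangleq K\cup\bigcup_{b\text{ heavy}}X_b .$$

The *reduced bandit* for $K$ is obtained by solving the linear value equations of the states outside $W(K)$, and substituting into the expressions in braces in (1) for the states of $W(K)$.

An action of the reduced bandit means taking that action and then following the fixed actions until the next visit to $W(K)$. Its row sums are therefore at most $\beta$, and its rewards and work amounts are at most $H$ in absolute value. At any wage where the fixed actions are optimal, the restriction of $\vartheta$ solves the reduced Bellman equations. The free states then have the same advantages as in the original bandit.

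**Lemma 5.2**

(a) *We have $|W(K)|\le(D+1)|K|$. If $|K|\le\tau$, then $W(K)=K$. Otherwise the reduced bandit has a binary tree decomposition with $O(D|K|/\tau)$ bags of size at most $2\tau$, in at most $D$ levels.*

(b) *Suppose further actions are fixed, leaving $K'\subseteq K$ free. The reduced bandit for $K'$ can be computed from that for $K$ in $O(D|K|\tau^2)$ operations.*

*Proof.* (a) Each level has fewer than $|K|/\tau$ heavy nodes, and ancestors of heavy nodes are heavy. This gives the statements about $W(K)$.

Call a light node *maximal* if it is the root or has a heavy parent. The eliminated states are exactly those in the sets $N_b\setminus K$, for $b$ maximal light. By (4), eliminating such a set creates transitions only within $\partial b\cup(N_b\cap K)$. Keep the heavy bags, and replace the subtree of each maximal light node $b$ by this single bag. The result is the required decomposition.

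(b) Every node that is heavy for $K'$ is heavy for $K$. Thus $W(K')\subseteq W(K)$, and we only have to continue the elimination. Each node $b$ that is maximal light for $K'$ belongs to the decomposition built in (a) for $K$. Eliminate the states of $(N_b\cap W(K))\setminus K'$ from the bottom up, each at its highest bag in that decomposition.

When a state is eliminated, its remaining neighbors lie in that bag or in $N_b\cap K'$. There are at most $3\tau$ of them, each with at most two actions. Each elimination therefore costs $O(\tau^2)$, and there are at most $|W(K)|$ eliminations. □

### 5.3 The Bisection–Elimination Algorithm

Let the bandit be indexable, and let $0<\varepsilon\le1$. The number $B\triangleq\max\{1,|\nu^-|,|\nu^+|\}$ bounds the indices, and can be computed by Lemma 3.1(a). Define the *sign margin*

$$\mu\triangleq\min\Big(\{1\}\cup\big\{|\Delta_i(\nu)|:\ i\in N,\ |\nu|\le B,\ |\nu-\nu_i^*|\ge\varepsilon/8\big\}\Big).$$

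It is positive by compactness. For a strongly indexable bandit, $\mu\ge\min\{1,w_{\min}\varepsilon/8\}$. The algorithm is not given $\mu$. It performs the run in Table 2 with $\delta=2^{-2^s}$, for $s=0,1,\dots$, until a run is completed.

**Table 2: One Run of the Bisection–Elimination Algorithm.**

> Start with the interval $[-B,B]$ and all states free. While the intervals are longer than $\varepsilon/2$, treat each interval that has a nonempty free set $K$ as follows.
>
> 1. Apply Lemma 5.1 to its reduced bandit at the midpoint. Use the result to compute estimates $\widetilde\Delta_i$ of the advantages, for $i\in K$.
> 2. On the closed left half, fix the states with $\widetilde\Delta_i>\delta$ as active. On the closed right half, fix those with $\widetilde\Delta_i<-\delta$ as passive. On each half, the other states of $K$ stay free.
>
> After each level, abandon the run unless every state is free in just one interval or in two adjacent intervals. Otherwise build the new reduced bandits by Lemma 5.2(b).
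>
> At the end, return for each state any point of an interval in which it is free.

**Theorem 5.3** *Under Assumption 2.3, the Bisection–Elimination algorithm computes all MPI values of any indexable discounted bandit within $\varepsilon$. Its expected number of operations is*

$$n\tau^2\operatorname{polylog}\big(nBH/(\varepsilon\mu)\big).$$

*Proof.* By induction on levels, the fixed actions of each interval are optimal throughout it, and state $i$ is free in every interval containing $\nu_i^*$. Indeed, given these properties for an interval, the one-sided bound of Lemma 5.1 gives $|\widetilde\Delta_i-\Delta_i|\le\delta$ at its midpoint. If $\widetilde\Delta_i>\delta$, then $\nu_i^*$ lies strictly to the right of the midpoint. If $\widetilde\Delta_i<-\delta$, it lies strictly to the left. Both properties therefore pass to the two halves.

In a completed run, the returned point and $\nu_i^*$ lie in the same or adjacent intervals of length at most $\varepsilon/2$. This proves the accuracy claim.

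Suppose $2\delta<\mu$. If $i$ stays free on the left of a midpoint $y$, then $\Delta_i(y)\le2\delta<\mu$, so $\nu_i^*<y+\varepsilon/8$. The symmetric statement holds on the right. Every interval in which $i$ is free thus meets $(\nu_i^*-\varepsilon/8,\nu_i^*+\varepsilon/8)$. All intervals are longer than $\varepsilon/4$, so at most two on a level do this, and they are adjacent. The run is therefore completed. Hence there are $O(1+\log\log(4/\mu))$ runs, all with $\delta\ge\mu^2/4$.

On every level that is processed, $\sum|K|\le2n$. By Lemmas 5.1 and 5.2, with $C=H(1+B)$, an interval costs $D|K|\tau^2\operatorname{polylog}(nBH/\delta)$ expected operations. When $|K|\le\tau$, this uses the single bag $K$. A run has $O(\log(2B/\varepsilon))$ levels, and the count follows. □

If distinct indices are known to differ by more than $4\varepsilon$, the output determines their order and their ties. The exact values $\nu_i^*=d_i^S/w_i^S$, with $S=\{j:\nu_j^*>\nu_i^*\}$, then take $O(n\tau^2\log n)$ further operations by Lemma 3.1.

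## 6. Conditional Lower Bounds

The reductions below take near-linear time and produce rational data of logarithmic bit length. Each lower bound therefore holds on the word RAM, or in our operation model, whenever its hypothesis is assumed for that model.

### 6.1 Testing Indexability

The *Orthogonal Vectors* problem asks whether two lists $x_1,\dots,x_m$ and $y_1,\dots,y_m$ in $\{0,1\}^\ell$ contain a pair with $x_j\cdot y_t=0$. The associated hypothesis states that for every $\delta>0$ there is a $c$ such that the case $\ell=c\log m$ cannot be solved in time $O(m^{2-\delta})$. On the word RAM, it follows from the Strong Exponential Time Hypothesis (Williams 2005). Abboud, Vassilevska Williams and Wang (2016) used it to prove hardness of the diameter problem at logarithmic treewidth. As in their work, each coordinate will be represented by one vertex of a small separator.

**Theorem 6.1** *Fix a rational discount factor $\beta\in(1/2,1)$.*

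(a) *An Orthogonal Vectors instance can be transformed in near-linear time into a discrete-time bandit with $q_i^a=a$, with $O(m\ell)$ states and a tree decomposition of width $O(\ell)$. The bandit is indexable iff there is no orthogonal pair.*

(b) *Under the Orthogonal Vectors Hypothesis, there is no $\delta>0$ for which indexability at discount factor $\beta$ can be tested in time $n^{2-\delta}\tau^{O(1)}$.*

*Proof.* (a) By repeating vectors, assume $m$ is a power of two. Put $h\triangleq1/(2m)$ and $c_t\triangleq(2t-1)h$. The tent functions

$$\psi_t(\nu)\triangleq\frac{(c_t+h-\nu)^++(c_t-h-\nu)^+-2(c_t-\nu)^+}{h}=\Big(1-\frac{|\nu-c_t|}h\Big)^+$$

have supports in $[0,1]$ with disjoint interiors.

Call a state *plain with threshold $c$* if both actions have the same transition law, the active reward is $c$, and the passive reward is zero. Its advantage is $c-\nu$. If it is absorbing, its value is $H(c-\nu)^+$.

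*The second list.* Extend each $y_t$ by coordinates $y_{t0}\triangleq1$ and $y_{t*}\triangleq0$. For each $k\in\{*,0,1,\dots,\ell\}$, build a complete binary tree of plain states with $2m$ leaves. Internal states have threshold zero and move to a uniformly chosen child. Leaves are absorbing and come in $m$ pairs, the $t$-th pair having thresholds $c_t\pm y_{tk}h$.

Let $V_k$ be the value at the root of tree $k$. The internal states contribute equally in all trees, so

$$V_k(\nu)-V_*(\nu)=\kappa\sum_ty_{tk}\psi_t(\nu),\qquad\kappa\triangleq\beta^{\log_22m}Hh^2. \tag{10}$$

*The first list.* Add absorbing plain states $o_0$ and $o_1$, with thresholds 0 and 1. Put

$$p\triangleq\frac{1-\beta}\beta<1,\qquad p'\triangleq\frac{1-p}{\ell+1},\qquad\rho\triangleq\beta p'\kappa.$$

We may assume $m$ is large enough that $\rho\le1$. For each $j$, add a state with active reward $1-\rho/2$, passive reward zero, and the following transitions.

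- When active, it moves to $o_0$ with probability $p$, and to root 0 with probability $p'$.
- When passive, it moves to $o_1$ with probability $p$, and to root $k$ with probability $p'x_{jk}$, for $1\le k\le \ell$.
- Under either action, the remaining probability goes to root $*$.

Since $\beta pH=1$, equation (10) gives the advantage of this state as

$$\Delta_j(\nu)=1-\frac\rho2-\nu+(-\nu)^+-(1-\nu)^++\rho\sum_t(1-x_j\cdot y_t)\psi_t(\nu).$$

Equivalently,

$$\Delta_j(\nu)=\begin{cases}-\nu-\rho/2,&\nu\le0,\\ -\rho/2+\rho\sum_t(1-x_j\cdot y_t)\psi_t(\nu),&0\le\nu\le1,\\ 1-\nu-\rho/2,&\nu\ge1.\end{cases} \tag{11}$$

If there is no orthogonal pair, then $\Delta_j\le-\rho/2$ on $[0,\infty)$. Each state $j$ then has index $-\rho/2$. All other states are plain, so the bandit is indexable. If $x_j\cdot y_t=0$, then $\Delta_j(0)<0<\Delta_j(c_t)$, and the bandit is not indexable.

Deleting the $\ell+2$ roots together with $o_0$ and $o_1$ leaves a forest. Adding these states to every bag of a decomposition of the forest gives width at most $\ell+5$.

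(b) For $\ell=c\log m$, such a test would solve Orthogonal Vectors in time $m^{2-\delta}\operatorname{polylog}m$, for every $c$. □

The exponent two is tight. Recomputing all marginal measures by Lemma 3.1(a) after each pivot tests indexability in $O(n^2\tau^2)$ operations. The threshold $1/2$ cannot be lowered, since every bandit in Whittle's model with $\beta<1/2$ is indexable (Akbarzadeh and Mahajan 2022).

The indexable instances above have $B=1$ and constant $H$. By (11), they have $\mu\ge\min\{\varepsilon/8,\rho/2\}$, and $\rho$ is inverse polynomial in $n$. For $\ell=O(\log m)$, Theorem 5.3 therefore computes their indices to any inverse-polynomial accuracy in $n\operatorname{polylog}n$ expected operations. Under the hypothesis, recognizing these instances is thus much harder than computing their indices.

### 6.2 Computing Indices of General Sparse Chains

The *$k$-Cycle Hypothesis* states that for every $\delta>0$ there is a $k$ such that a directed $k$-cycle in an $m$-edge graph cannot be detected in time $O(m^{2-\delta})$; see Probst Gutenberg, Vassilevska Williams and Wein (2020). A *classic* bandit is one in Whittle's model whose passive action earns nothing and freezes the state. It is indexable, and its MPI is the Gittins index.

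**Theorem 6.2** *Under the $k$-Cycle Hypothesis, for every $\delta>0$ there is a $c$ with the following property. The Gittins indices of classic bandits with $\beta=1/2$ and $m$ nonzero transition probabilities cannot be computed within $m^{-c}$ in time $O(m^{2-\delta})$.*

*Proof.* Fix $k$. By color coding (Alon, Yuster and Zwick 1995), it suffices to treat $O(\log m)$ graphs with layers $A_0,\dots,A_{k-1}$, in which every edge goes from a layer to the next one modulo $k$. Discard the vertices of $A_0$ without outgoing edges, and number the others $1,2,\dots$. There are at most $m$ of them. Redirect the edges entering $v\in A_0$ to a new copy $v'$. Then $v$ lies on a $k$-cycle iff $v'$ is reachable from $v$.

Put $h\triangleq1/(2m)$ and $c_v\triangleq(2v-1)h$. Make $v'$ absorbing with reward $c_v$, and add an absorbing state $o$ with reward zero. Every original vertex has reward one. It moves along a uniformly chosen outgoing edge, or to $o$ if there is none.

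Let $\pi_{vu}$ be the probability that the walk from $v$ ends at $u'$. For $0\le\nu\le1$, it is optimal to work at every original vertex. Hence

$$\vartheta_v(\nu)=\text{an affine function of }\nu\ +\ 2^{1-k}\sum_u\pi_{vu}(c_u-\nu)^+,$$

and so

$$\vartheta_v(c_v-h)-2\vartheta_v(c_v)+\vartheta_v(c_v+h)=2^{1-k}h\,\pi_{vv}. \tag{12}$$

Put $\xi\triangleq2^{1-k}hm^{-k}/64$. The quantity (12) is zero if $v$ lies on no $k$-cycle, and is at least $64\xi$ otherwise.

For each $v\in A_0$ and each $x\in\{c_v-h,c_v,c_v+h\}$, add a state with reward $x$ that moves to $v$ with probability $\xi$, and otherwise to $o$. Its Gittins index $y$ satisfies $y\ge x\ge0$ and

$$y=x+\xi\vartheta_v(y)/2.$$

On $[0,\infty)$, the function $\vartheta_v$ is 2-Lipschitz with values in $[0,2]$. Thus $y-x\le\xi$. If $|\widehat y-y|\le\xi^2$, then $2(\widehat y-x)/\xi$ is within $4\xi$ of $\vartheta_v(x)$.

Indices accurate to $\xi^2=m^{-O(k)}$ therefore determine (12) within $16\xi$ for every $v$, which decides whether there is a $k$-cycle. The bandit has $O(m)$ nonzero transition probabilities. Choosing the $k$ that the hypothesis provides for $\delta/2$ completes the proof. □

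## 7. The Average Criterion

The LPI algorithm also applies without discounting. Let $p_{ij}^a$ be the transition probabilities, $m_i^a>0$ the mean stage durations, and $r_i^a,q_i^a$ the expected reward and work per stage. Assume that a given state $o$ is reachable from every state under every stationary policy. The optimality equations

$$v_i=\max_a\Big\{r_i^a-\nu q_i^a-\lambda m_i^a+\sum_jp_{ij}^av_j\Big\},\qquad v_o=0,$$

then have a unique solution $(\lambda,v)$, and so do the evaluation equations of each active set. Define $\Delta$ and $\Delta^S$ from these solutions, and call $S$ optimal when it attains all the maxima. The facts stated around (2) remain valid.

**Proposition 7.1** *Under this reachability assumption and Assumption 2.3, Theorem 4.3 holds for the average criterion.*

*Proof.* Add $o$ to every bag, and add a new root with bag $\{o\}$. Since $v_o=0$, use the coordinate of $o$ to store the gain $\lambda$.

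For every nonroot node $b$ we have $o\notin N_b$. The system corresponding to (5) is then nonsingular, because every policy eventually leaves $N_b$. At the root it is the full system of evaluation equations, which is also nonsingular. A change of action still replaces a single equation, so Lemma 3.1 holds. The proofs of Lemma 2.2 and of the results in Section 4 use only that lemma, identity (6), the facts around (2), and the continuity and piecewise affinity of the advantages. □
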